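# A short proof of Notay's theorem on polynomial acceleration for Hermitian semidefinite subproper splittings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ and $B$ be Hermitian positive semidefinite matrices with $N(B)\subset N(A)$, and let $Ax=b$ be consistent. Notay proved that a polynomially accelerated iteration based on the splitting $A=B-C$ converges to a solution from every admissible starting vector exactly when its polynomials $p_k$, normalized by $p_k(1)=1$, satisfy $p_k(1-\nu)\to0$ at each nonzero eigenvalue $\nu$ of $B^+A$. We give a short, self-contained proof of all seven equivalent statements of his theorem, and of the accompanying error bound. A suitable full rank factorization of $A$ yields a closed formula for the iterates, from which these results are read off. The only matrix theorem needed is the spectral theorem.

**Keywords:** Singular linear systems, semi-iterative methods, singular preconditioners, full rank factorization.

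## 1. Introduction and notation

Throughout, $A$ and $B$ are Hermitian positive semidefinite matrices of order $n$, either of which may be singular. The system to be solved is

$$Ax=b,\qquad b\in R(A), \tag{1.1}$$

and the splitting $A=B-C$ is subproper in the sense of Neumann [9], which here means that $N(B)\subset N(A)$.

Choose a projector $Q$, not necessarily orthogonal, with

$$N(B)\subset N(Q)\subset N(A), \tag{1.2}$$

and polynomials

$$p_k(z)=\sum_{i=0}^k\alpha_k^iz^i,\qquad p_k(1)=1,\qquad k=0,1,2,\dots. \tag{1.3}$$

These data define the accelerated scheme

$$x_0=v_0\in R(Q),\qquad v_{k+1}=QB^+(Cv_k+b),\qquad x_k=\sum_{i=0}^k\alpha_k^iv_i. \tag{1.4}$$

Notay [10, Theorems 4.1 and 4.2] characterized the convergence of (1.4) and bounded its error. His proof starts from the theory of regular pencils, applied to $A-\nu B$ on $N(B)^\perp$. It continues with a series of identities between $Q$, a second projector $\tilde Q$ and polynomials in $B^+A$, and then with a lemma that transfers convergence between the sequences belonging to $Q$ and $\tilde Q$. Our aim is to obtain the same theorems without these three steps.

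We know of no other proof of the complete statement, but several related analyses exist. Semi-iterative methods for general singular systems are treated through the Drazin inverse in [2,4]. For unpreconditioned conjugate gradients, Hayami [5] diagonalizes $A$ and follows the range and null space components separately. Positive definite preconditioners are considered in [6,8], and semidefinite ones, for MINRES, in [7]. The usual device there is to factor the preconditioner. In our setting this leaves a matrix that is still singular unless $N(B)=N(A)$.

We factor $A$ instead, combining two known ideas. The first is to study an iteration matrix $I-MA$ through $A^{1/2}MA^{1/2}$, as Xu [11, Section 2] does for semidefinite systems. This controls the energy seminorm of the error. The second is to reverse the factors of a full rank factorization, as in Cline's construction of the group inverse [3] (see also [1]). When $A^{1/2}$ is replaced by a factor $F$ of full column rank, the reduced matrix $F^*B^+F$ is positive definite. Inverting it gives a right inverse of $F^*$ that recovers the iterates themselves, for every $Q$ at once. No result of the cited works is used in the proof.

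The factorization is constructed in Section 2 and the theorems are proved in Section 3. Sections 4 and 5, which the proof does not need, give examples and comments.

### Notation

We write $X^*$, $N(X)$, $R(X)$ and $\sigma(X)$ for the adjoint, null space, range and spectrum of a matrix $X$. The Euclidean scalar product is $(\cdot,\cdot)$, the associated vector and matrix norms are $\|\cdot\|$, and $|u|_A=(u,Au)^{1/2}$. The $j$th coordinate vector is $e_j$.

The Moore–Penrose inverse $B^+$ is obtained from a unitary diagonalization of $B$ by inverting the nonzero eigenvalues. Hence $B^+$ is Hermitian, has range $R(B)$ and is positive definite on that range, and $B^+B$ is the orthogonal projector onto $R(B)$.

To include the trivial case $A=0$, we allow matrices with no columns and take the maximum of the empty set to be $0$.

## 2. Spectral analysis of the preconditioned matrix

**Lemma 2.1.** *Let $A$ and $B$ be Hermitian positive semidefinite with $N(B)\subset N(A)$, and let $r$ be the rank of $A$. There are $n\times r$ matrices $F$ and $U$ and a matrix $D=\operatorname{diag}(\nu_1,\dots,\nu_r)$, with all $\nu_j>0$, such that*

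$$A=FF^*,\qquad B^+A=UDF^*,\qquad F^*U=I. \tag{2.1}$$

**Proof.** By the spectral theorem, $A=FF^*$ for some $F$ with $r$ independent columns. These columns lie in $R(A)=N(A)^\perp\subset N(B)^\perp=R(B)$, so the Hermitian matrix $D=F^*B^+F$ is positive definite. Replacing $F$ by $FW$ for a suitable unitary $W$ leaves $FF^*$ unchanged and makes $D$ diagonal. Then $U=B^+FD^{-1}$ satisfies (2.1). □

The first identity in (2.1) gives $|u|_A=\|F^*u\|$ and $N(F^*)=N(A)$. The other two give

$$B^+AU=UD. \tag{2.2}$$

Since $B^+A=UDF^*$ and $U=B^+AUD^{-1}$, the space $V=R(B^+A)$ equals $R(U)$. Since $F^*U=I$, the matrix

$$\tilde Q=UF^* \tag{2.3}$$

is the projector onto $V$ along $N(A)$. In particular $\mathbb C^n=V\oplus N(A)$, and (1.1) has exactly one solution $\tilde x$ in $V$. Finally, the columns $u_1,\dots,u_r$ of $U$ form a basis of $V$, and $B^+A$ vanishes on $N(A)$, so (2.2) shows that

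$$\sigma(B^+A)\setminus\{0\}=\{\nu_1,\dots,\nu_r\}. \tag{2.4}$$

## 3. Convergence of the accelerated iterates

By (1.2), $R(I-Q)\subset N(F^*)$ and $R(I-B^+B)\subset N(Q)$. Therefore

$$F^*Q=F^*,\qquad QB^+B=Q. \tag{3.1}$$

As every $v_k$ lies in $R(Q)$, the second identity turns the recurrence in (1.4) into

$$v_{k+1}=v_k+QB^+(b-Av_k). \tag{3.2}$$

The projector $\tilde Q$ satisfies (1.2), and we denote the iterates it produces by $\tilde v_k$ and $\tilde x_k$. For $v\in V\subset R(B)$, the vector $B^+(Cv+b)=v+B^+A(\tilde x-v)$ already lies in $V$. The recurrence in this case is thus $\tilde v_{k+1}=B^+(C\tilde v_k+b)$ with $\tilde v_0\in V$, which is the form given in [10, (4.20)].

We now solve (1.4) explicitly.

**Lemma 3.1.** *Assume the hypotheses of Lemma 2.1 and (1.1)–(1.4). Let $x$ be any solution of (1.1), and put*

$$c=F^*(x_0-x),\qquad s=x_0-QUc.$$

*Then $s$ solves (1.1), and for all $k\geqslant0$,*

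$$x_k=s+QU\,p_k(I-D)\,c. \tag{3.3}$$

**Proof.** By (3.1) and (2.1), $F^*QU=I$. Hence $F^*(s-x)=c-c=0$, and so $As=b$. If $v_k-s=QUy$, then (3.2) gives

$$v_{k+1}-s=(I-QUDF^*)QUy=QU(I-D)y.$$

Since $v_0-s=QUc$, it follows that $v_i-s=QU(I-D)^ic$ for all $i$. Multiply by $\alpha_k^i$ and sum, using $\sum_i\alpha_k^i=1$. □

The main theorem follows. Its statements are numbered as in [10, Theorem 4.1].

**Theorem 3.1** (Notay). *Let $A$ and $B$ be Hermitian positive semidefinite with $N(B)\subset N(A)$, let $b\in R(A)$, and fix $Q$ and $(p_k)$ satisfying (1.2) and (1.3). Let $(x_k)$ and $(\tilde x_k)$ be given by (1.4) with the projectors $Q$ and $\tilde Q$ respectively. For any seminorm $|\cdot|$ on $\mathbb C^n$ that vanishes exactly on $N(A)$, the following are equivalent:*

(1) *for every $x_0\in R(Q)$, the sequence $(x_k)$ converges to a solution of (1.1);*

(2) *for every $\tilde x_0\in V$, $\tilde x_k\to\tilde x$;*

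(3) *for every $x_0\in R(Q)$ and every solution $x$ of (1.1), $|x_k-x|\to0$;*

(4) *for every $\tilde x_0\in V$, $|\tilde x_k-\tilde x|\to0$;*

(5) $p_k(I-B^+A)\tilde Q\to0$;

(6) *$p_k(1-\nu)\to0$ for every $\nu\in\sigma(B^+A)\setminus\{0\}$;*

(7) $M_k:=\max_{\nu\in\sigma(B^+A)\setminus\{0\}}|p_k(1-\nu)|\to0$.

**Proof.** By (2.4), both (6) and (7) say that the diagonal matrix $p_k(I-D)$ tends to $0$. So does (5): by (2.2) and (2.3) its matrix is $Up_k(I-D)F^*$, and multiplying by $F^*$ on the left and $U$ on the right returns $p_k(I-D)$.

(6) ⇒ (1). By (3.3), $x_k\to s$.

(1) ⇒ (3). The limit of $x_k-x$ lies in $N(A)$, and every seminorm on $\mathbb C^n$ is continuous.

(3) ⇒ (6). Take a solution $x$ and start from $x_0=Q(x+u_j)$. Then $c=e_j$, and (3.3) gives

$$|x_k-s|=|p_k(1-\nu_j)|\;|Qu_j|.$$

The left side tends to $0$ because $s$ is a solution, and $|Qu_j|\ne0$ because $F^*Qu_j=e_j\neq0$.

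Since (6) does not involve $Q$, it is also equivalent to each of (1) and (3) for the projector $\tilde Q$. These two statements are (2) and (4). Indeed, a limit of $(\tilde x_k)$ lies in $V$, where $\tilde x$ is the only solution, and $|\tilde x_k-x|=|\tilde x_k-\tilde x|$ for every solution $x$. □

The same formula gives the error bound [10, Theorem 4.2] and shows that it is sharp.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $x_0\in R(Q)$ and $\tilde x_0=\tilde Qx_0$. For every solution $x$ of (1.1) and every $k$,*

$$|x_k-x|_A=|\tilde x_k-\tilde x|_A\leqslant M_k|\tilde x_0-\tilde x|_A=M_k|x_0-x|_A. \tag{3.4}$$

*If $A\ne0$, no constant smaller than $M_k$ is valid for all $x_0$.*

**Proof.** Subtract $x$ from (3.3) and apply $F^*$ to obtain

$$|x_k-x|_A=\|p_k(I-D)c\|\leqslant M_k\|c\|=M_k|x_0-x|_A. \tag{3.5}$$

Both sequences have the same vector $c$, because $F^*\tilde Q=F^*$ and $F^*\tilde x=F^*x$. This proves (3.4). If $j$ maximizes $|p_k(1-\nu_j)|$, then $x_0=Q(x+u_j)$ gives $c=e_j$ and equality in (3.5). □

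**Remark.** The comparison identities of [10, Lemma 4.1] were not needed, but they follow too. For $\tilde x_0=\tilde Qx_0$, formula (3.3) gives

$$x_k-x_0=QU\bigl(p_k(I-D)-I\bigr)c=Q(\tilde x_k-\tilde x_0).$$

Thus $x_k=Q\tilde x_k+Q(I-\tilde Q)x_0$. Since $\tilde QQ=UF^*Q=\tilde Q$, we also get $\tilde Qx_k=\tilde x_k$.

## 4. Practical schemes

We recover three of the applications in [10, Section 5]. Keep the assumptions of Section 1, let $A\neq0$, and put $\nu_{\max}=\max_j\nu_j$. Choose $0<\lambda<\mu$ so that all $\nu_j$ lie in $[\lambda,\mu]$.

### The extrapolation method

Here $p_k(1-\nu)=(1-\tau\nu)^k$ with $\tau$ real. By Theorem 3.1, the iterates converge to a solution for every $x_0\in R(Q)$ exactly when $0<\tau<2/\nu_{\max}$. The unaccelerated method is the case $\tau=1$.

### The Chebyshev method

Let $T_k$ be the Chebyshev polynomial of the first kind, put $\theta=(\mu+\lambda)/(\mu-\lambda)$, and take

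$$p_k(1-\nu)=T_k\Bigl(\theta-\frac{2\nu}{\mu-\lambda}\Bigr)\Big/T_k(\theta).$$

Since $|T_k|\leqslant1$ on $[-1,1]$ and $2T_k(\theta)\geqslant(\theta+\sqrt{\theta^2-1})^k$, we have

$$M_k\leqslant2\left(\frac{\sqrt\mu-\sqrt\lambda}{\sqrt\mu+\sqrt\lambda}\right)^k. \tag{4.1}$$

### The conjugate gradient method

Here $p_k$ minimizes $|x_k-x|_A$ subject to (1.3), so it depends on $x_0$. Formulas (3.3) and (3.5) still apply, because they concern one starting vector at a time. By minimality, $|x_k-x|_A$ is at most $|x_0-x|_A$ times the right side of (4.1). The same two formulas give

$$\|x_k-s\|\leqslant\|QU\|\,|x_k-x|_A,$$

so the iterates themselves converge to the solution $s$.

## 5. Concluding remarks

The argument rests on the identity $F^*QU=I$. The map $F^*$ takes the error to $\mathbb C^r$, where the iteration is diagonal and independent of $Q$. The map $QU$ takes it back to $x_k-s$. Because the error is measured from this particular solution $s$, there is no null space component to follow.

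The semidefiniteness of $B$ entered Sections 2 and 3 only to make $F^*B^+F$ nonsingular. As $AB^+A=F(F^*B^+F)F^*$, nonsingularity is equivalent to

$$\operatorname{rank}(AB^+A)=\operatorname{rank}A. \tag{5.1}$$

Theorems 3.1 and 3.2 therefore hold, with the same proofs, for positive semidefinite $A$ and any Hermitian $B$ satisfying $N(B)\subset N(A)$ and (5.1). The $\nu_j$ are then real and nonzero, but may be negative.

To see that (5.1) cannot be omitted from this extension, take

$$A=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Q=I.$$

Then $AB^+A=0$, so $B^+A$ is nilpotent and (6) holds vacuously. But (3.2) gives $b-Ax_k=b-Ax_0$ for all $k$, so (1) fails.
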